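\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{Wide Rectified Power Unit Networks Learn by Condensation:\\ Why Their Neurons Freeze and How to Release Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rectified Power Unit (RePU) and its modification MRePU grow faster than linearly. Kim and Kang analyzed the effect of this growth at initialization. We determine its effect on the whole of training, for networks with one hidden layer of large width $n$, Gaussian initialization and an activation of degree $k\ge2$. For almost every training set, gradient flow converges to zero loss at every output scale from the mean-field scale upward. At none of these scales does a typical neuron learn a feature: its displacement is $O((\log n)^{-(k-1)/2})$ for all time. At the mean-field scale the data are fitted in a time of this same vanishing order, by the vanishing fraction of neurons that were largest at initialization. For RePU with linearly independent inputs, $n^{o(1)}$ neurons carry the entire fit. These networks therefore have no mean-field limit. The proof combines a Sard-type theorem that is uniform in the width with a blow-up argument that tolerates rapid changes of the residual. Finally, we give a reparametrization of RePU that keeps its function class, removes the condensation and converges with a step size independent of the width.
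\end{abstract}

\section{Introduction}

\subsection{Rectified Power Units}
The activation $z_+^p$ with $p\ge2$ gives differentiable networks that represent polynomials exactly. It is used to solve partial differential equations \cite{EYu} and has a well-developed approximation theory \cite{LiTangYu}. Its quadratic case is also used in language models \cite{So}.

Kim and Kang \cite{KimKang} studied RePU within the effective field theory of \cite{RYH}. They showed that it cannot satisfy the criticality conditions, and they introduced MRePU, which satisfies them in the limit of a small kernel. Their analysis of stability concerns initialization. During training they observed signs of representation learning, but also loss spikes and a need for small learning rates, and they suspected a role for rare large preactivations. MRePU changes RePU near the origin and remains superlinear at infinity. This raises a question that the susceptibilities do not answer: when a wide network of such units is trained, which neurons do the learning?

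\subsection{Feature Learning at Large Width}
With the output scaled by $n^{-1/2}$, a wide network trains as a linear model governed by its neural tangent kernel (NTK), and its neurons hardly move \cite{Jacot,COB}. The standard way to make them move is the output scale $n^{-1}$, known as the mean-field or maximal update parametrization \cite{MMN,ChizatBach,YangHu}. Each neuron is then expected to travel a distance of order one, and the distribution of neurons to follow a deterministic equation.

Existing results do not settle the behavior of RePU at this scale. The limit in \cite{YangHu} allows polynomial growth but fixes the number of training steps before the width grows. The continuous-time limits in \cite{MMN,ChizatBach} need the gradient of a neuron to be bounded or to grow at most linearly in its parameters. Moreover, the global optimality theorem of \cite{ChizatBach} and its recent extension \cite{PPP} assume that the limiting flow converges.

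\subsection{Superlinear Growth During Training}
A neuron that is homogeneous of degree greater than two in its parameters can escape to infinity in finite time if the residual is held fixed. This mechanism is known from networks of fixed width with vanishing initialization. Kumar and Haupt \cite{KumarHaupt} follow gradient flow from the origin to the first saddle point. Kunin et al.\ \cite{Kunin} propose a neuron-by-neuron description of the whole trajectory and prove it for diagonal linear networks.

At large width, Glasgow, Wu and Bruna \cite[Section 5.3]{GWB} remark that homogeneous networks can learn by amplifying rare neurons. Xodarev \cite{Xodarev} notes that higher-order drifts do not preserve certain moment classes, without concluding that the limit fails. To our knowledge, no earlier work follows a wide superlinear network through all its plateaus to zero loss on general data. The obstacle is that the escaped neurons interact strongly, and their number and size are not bounded in advance.

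\subsection{Our Contribution}
Let $k=p$ for RePU and $k=p+1$ for MRePU, and put $t_n=(\log n)^{-(k-1)/2}$.
\begin{itemize}
\item \textbf{Global convergence at every scale:} For almost every training set, with probability tending to one, gradient flow converges to zero loss simultaneously for all output scales $\kappa/n$ with $\kappa\ge1$. Nothing is assumed about the trajectory, and the number of samples may exceed the input dimension (Theorem 11).
\item \textbf{Typical neurons freeze at every scale:} A typical neuron moves by $O(t_n)$ during the whole of training, uniformly in $\kappa$. Passing from the NTK scale to the mean-field scale does not release the neurons, for RePU or for MRePU.
\item \textbf{Condensation:} At $\kappa=1$ the fit takes a time of exact order $t_n$. It is carried by at most $n^{1-c}$ neurons, which can be identified from their initial norms. Hence there is no mean-field limit (Corollary 12). For RePU with linearly independent inputs the number is $n^{o(1)}$ (Theorem 13).
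\item \textbf{A remedy:} Capping the radial growth of each RePU neuron at a large fixed radius leaves the function class unchanged. Gradient descent then converges with a width-independent step size, and a positive fraction of the neurons moves (Theorem 15).
\end{itemize}
We use the word condensation as in statistical physics, where a vanishing fraction of sites carries a macroscopic quantity. It does not refer to the alignment of neurons.

\section{Preliminary}
This section fixes the model and collects the facts on Gaussian samples and semialgebraic sets that the proofs need.

\subsection{Networks and Training}
The training set consists of nonzero, pairwise non-parallel inputs $x_1,\dots,x_N\in\R^d$, $d\ge2$, and a label vector $y\in\R^N$. A bias is included by appending a coordinate $1$ to the inputs. The training set is fixed while the width grows.

\head{Definition 1 (RePU and MRePU).} For an integer $p\ge2$, RePU is $\sigma(z)=z_+^p$ and MRePU is $\sigma(z)=z(z+1)_+^p$. A neuron with parameters $\theta=(a,w)$ has the output vector $\Phi(\theta)=(a\,\sigma(w\cdot x_\alpha))_{\alpha\le N}$.

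\medskip
Only the following properties of $\Phi$ matter for the main theorem. We write $\Phi'$ for the Jacobian.

\head{Definition 2 (Unit of degree $k$).} Let $k\ge2$ be an integer. A semialgebraic $C^1$ map $\Phi:\R^D\to\R^N$ of the form $\Phi(a,w)=a\Psi(w)$ is a \textbf{unit of degree $k$} if there is a semialgebraic $C^1$ map $\Phi_\infty$ such that:
\begin{enumerate}
\item[(a)] $\Phi_\infty$ is positively homogeneous of degree $k+1$, its values span $\R^N$, and $\Phi_\infty'$ is locally Lipschitz;
\item[(b)] on every ball $|\theta|\le\rho$ with $\rho\ge1$, the difference $\Phi'-\Phi_\infty'$ is bounded by $C\rho^{k-1}$ and has Lipschitz constant at most $C\rho^{k-2}$.
\end{enumerate}
It follows that $\Phi_\infty(\theta)=\lim_{\rho\to\infty}\rho^{-k-1}\Phi(\rho\theta)$ is linear in $a$, that the values of $\Psi$ span $\R^N$, and that
\begin{equation}\label{growth}
\|\Phi'(\theta)\|\le C_0(1+|\theta|)^k,\qquad |\Phi(\theta)|\le C_0(1+|\theta|)^{k+1}.
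\end{equation}

RePU has degree $k=p$ and MRePU has degree $k=p+1$, both with $\Phi_\infty=(a(w\cdot x_\alpha)_+^k)_\alpha$. The spanning condition holds because the $k$-th derivative of $\sum_\alpha\xi_\alpha(w\cdot x_\alpha)_+^k$ jumps across the hyperplane $x_\alpha^\perp$ unless $\xi_\alpha=0$. For MRePU, (b) holds because $\sigma(z)-z_+^k$ has a locally Lipschitz derivative, vanishes for $z\le-1$, and is a polynomial of degree $k-1$ for $z\ge0$.

A unit can also be deep. If $\Psi$ is the output of one last-layer neuron of a bias-free RePU network with $p\ge3$, depth $L$ and fixed widths, then $\Phi=\Phi_\infty$ is a unit of degree $p+\dots+p^L$. To see the spanning condition, keep a single path of nonzero weights.

\head{Definition 3 (Network and gradient flow).} For a width $n$ and a scale $\kappa\ge1$, the output and the residual are
\[
f=\frac\kappa n\sum_{i=1}^n\Phi(\theta_i),\qquad r=y-f .
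\]
The initial parameters $\theta_i^0$ are independent $\mathcal N(0,I_D)$ vectors. Gradient flow on $\frac12|r|^2$ with learning rate $n/\kappa$ is
\begin{equation}\label{flow}
\dot\theta_i=\Phi'(\theta_i)^{\top}r .
\end{equation}
The value $\kappa=1$ is the mean-field scale and $\kappa=\sqrt n$ is the NTK scale. Another learning rate would change only the unit of time.

\medskip
The tangent kernel and the dissipated power are
\[
\Theta=\frac\kappa n\sum_i\Phi'(\theta_i)\Phi'(\theta_i)^{\top},\qquad P=r^{\top}\Theta r=\frac\kappa n\sum_i|\dot\theta_i|^2 .
\]
They satisfy
\begin{equation}\label{energy}
\dot r=-\Theta r,\qquad \frac{d}{dt}|r|^2=-2P,\qquad \int_0^\infty P\,dt\le\tfrac12|r(0)|^2 .
\end{equation}
In particular, at finite width the flow exists for all time.

\subsection{Initialization and Semialgebraic Tools}

\head{Lemma 4.} The event $\Omega_n$ on which the following three statements hold has probability tending to one.
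\begin{enumerate}
\item[(I1)] $\big|\frac1n\sum_i\Phi(\theta_i^0)\big|\le n^{-1/4}$.
\item[(I2)] $\frac1n\sum_i\exp(|\theta_i^0|^2/4)\le2^D$.
\item[(I3)] In the grid of side $n^{-1/(4D)}$, each cube that meets the ball $|\theta|\le\sqrt{\log n}$ contains at least half of its expected number of points $\theta_i^0$.
\end{enumerate}

\noindent\textbf{Proof.} Since $\Phi$ is odd in $a$, it has mean zero, and (I1) follows from Chebyshev's inequality. The mean in (I2) is $2^{D/2}$, so the law of large numbers applies. In (I3) there are $O(n^{1/4}(\log n)^{D/2})$ cubes, each with expected count at least $cn^{1/4}$. Chernoff's inequality and a union bound finish the proof.\done

We use the following standard facts \cite{BCR,vdD}.
\begin{enumerate}
\item[(S1)] Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
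\item[(S2)] Finitely many semialgebraic functions are $C^1$ and have constant sign on each cell of a finite cylindrical decomposition. A semialgebraic set with empty interior is null. Every semialgebraic set has finitely many components, each connected by piecewise $C^1$ semialgebraic paths. A $C^1$ semialgebraic function on a sphere has finitely many critical values.
\item[(S3)] A semialgebraic function of $\delta>0$ is bounded by a power of $1/\delta$ as $\delta\to0$.
\end{enumerate}

\head{Conventions.} Positive constants $c,C$ depend only on $\Phi$ and $y$ unless stated otherwise. We carry an integer parameter $J$ and a time scale $T$,
\[
1\le J\le J_n:=\Big\lfloor\frac{\log n}{8kD}\Big\rfloor,\qquad T=J^{-(k-1)/2}.
\]
The main theorem takes $J=J_n$, for which $T$ is comparable to $t_n$. Section 4 takes $J$ fixed. Note that large $J$ forces large $n$.

\section{Condensation of RePU and MRePU Networks}
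We first show that training can slow down only near finitely many residuals, whatever the width. We then show that the tail of the Gaussian sample prevents it from staying near any of them.

\subsection{Finitely Many Plateaus}
A \textbf{family} is a finite list of weights $\lambda_j\ge0$ and parameters $\theta_j$, of any length. For a family and $\xi\in\R^N$ put
\[
F=\sum_j\lambda_j\Phi(\theta_j),\qquad G(\xi)=\sum_j\lambda_j\,|\theta_j|\,|\Phi'(\theta_j)^{\top}\xi| .
\]
Weighting the gradient by the norm accounts for critical points at infinity. We take this idea from the Sard theorem of Kurdyka, Orro and Simon \cite{KOS}, which concerns one map in a fixed dimension.

\head{Proposition 5.} For every $y$ outside a semialgebraic null set there is a finite nonempty set $\cR\subset\R^N\setminus\{0\}$, whose elements have distinct norms, with the following property. For all $\eta,B>0$ there is $\delta>0$ such that, for every family and every $r\in\R^N$,
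\begin{equation}\label{sard}
|r|\le B,\quad\dist(r,\cR)\ge\eta,\quad|y-r-F|\le\delta\qquad\Longrightarrow\qquad G(r)\ge\delta|r| .
\end{equation}

\noindent\textbf{Proof.} Let $\Lambda$ be the set of pairs $(F,\xi)$ with $|\xi|=1$ that have this property: for each $\delta>0$ there are a family with output $\tilde F$ and a unit vector $\tilde\xi$ such that
\begin{equation}\label{approx}
|\tilde F-F|\le\delta,\qquad|\tilde\xi-\xi|\le\delta,\qquad G(\tilde\xi)\le\delta .
\end{equation}
The pair $(\tilde F,G(\tilde\xi))\in\R^{N+1}$ is linear in the weights. By Carath\'eodory's theorem for cones, families of length $N+1$ suffice. Hence $\Lambda$ is semialgebraic.

\step{Step 1: a bound on logarithmic derivatives.}
Let $u(s,\delta)$ be semialgebraic on $I\times(0,\delta_0)$, where $I$ is an open interval. We claim that after shrinking $I$ and $\delta_0$, the function $u$ is $C^1$ and
\begin{equation}\label{logder}
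|\partial_su|\le\delta^{-1/2}|u| .
\end{equation}
By (S2) we can shrink so that $u$ is $C^1$ and both $u$ and $|\partial_su|-\delta^{-1/2}|u|$ have constant sign. Suppose the second sign is positive. Then $u$ does not vanish, and for $s_1<s_2$ in $I$,
\[
\big|\log\big(u(s_2,\delta)/u(s_1,\delta)\big)\big|\ge(s_2-s_1)\,\delta^{-1/2}.
\]
This contradicts (S3) for the ratio or for its inverse.

\step{Step 2: $\xi\cdot dF=0$ on $\Lambda$.}
Let $(F(s),\xi(s))$ be a $C^1$ semialgebraic arc in $\Lambda$. By (S1), choose $\lambda_j,\theta_j$ $(j\le N+1)$ and $\tilde\xi$ satisfying \eqref{approx} as semialgebraic functions of $(s,\delta)$. Inside any given interval of $s$, apply Step 1 in turn to the $\lambda_j$, to the coordinates of the $\theta_j$, and to the coordinates of $\tilde F-F$. Linearity in $a$ gives $|\tilde\xi\cdot\Phi(\theta)|\le|\theta||\Phi'(\theta)^\top\tilde\xi|$. Therefore
\[
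|\tilde\xi\cdot\partial_s\tilde F|\le\sum_j\Big(|\partial_s\lambda_j|\,|\tilde\xi\cdot\Phi(\theta_j)|+\lambda_j|\partial_s\theta_j|\,|\Phi'(\theta_j)^\top\tilde\xi|\Big)\le2\delta^{-1/2}G(\tilde\xi)\le2\delta^{1/2},
\]
and also $|\partial_s\tilde F-F'|\le\delta^{1/2}$. Letting $\delta\to0$ gives $\xi\cdot F'=0$ on a dense set of $s$, and by continuity for all $s$.

\step{Step 3: the exceptional labels.}
Put $\cR(y)=\{r\ne0:(y-r,r/|r|)\in\Lambda\}$. The empty family shows that $y\in\cR(y)$ if $y\ne0$. By Step 2, $|r|$ is constant along semialgebraic paths in $\cR(y)$, so it takes finitely many values there.

Call $y$ exceptional if $(y,\xi)\in\Lambda$ for some $\xi$, or if $\cR(y)$ contains two different points of equal norm. Both conditions are semialgebraic, so it suffices to show that neither holds on an open set.

In the first case, (S1) and (S2) would give a $C^1$ semialgebraic selection $\xi(y)$ on a smaller open set. Step 2, applied along line segments, then gives $\xi(y)=0$, which is impossible.

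In the second case we would obtain $C^1$ semialgebraic selections $r_1(y)\ne r_2(y)$ with $|r_1|=|r_2|$. Step 2 gives $r_i\cdot(dy-dr_i)=0$, that is, $r_i=\nabla_y\frac12|r_i|^2$. Hence $r_1=r_2$, a contradiction.

Thus the exceptional set is null, and outside it $\cR=\cR(y)$ is finite with distinct norms.

\step{Step 4: the inequality.}
If \eqref{sard} fails for every $\delta=1/m$, we obtain families and vectors $r_m\ne0$ with $G(r_m/|r_m|)<1/m$. Along a subsequence, $r_m/|r_m|\to\xi$ and $r_m\to s\xi$ with $s\ge0$. Then $(y-s\xi,\xi)\in\Lambda$. The case $s=0$ is excluded because $y$ is not exceptional. The case $s>0$ gives $s\xi\in\cR$, contrary to $\dist(r_m,\cR)\ge\eta$.\done

\head{Definition 6 (Regular labels).} The vector $y$ is \textbf{regular} if it is not exceptional and, for each $r_*\in\cR(y)$, the function $r_*\cdot\Phi_\infty$ is $C^2$ near each of its maximizers on the unit sphere.

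\head{Lemma 7.} If $\Phi_\infty$ is $C^2$, almost every $y$ is regular. This covers MRePU with $p\ge2$ and RePU with $p\ge3$, including the deep units. For RePU with $p=2$, the labels are regular for almost every $(x_1,\dots,x_N,y)\in\R^{dN}\times\R^N$.

\medskip\noindent\textbf{Proof.} Only the last claim needs an argument. Fix the inputs $X$ and a non-exceptional $y$. Replacing each $x_\alpha$ by $Ux_\alpha$, with $U$ invertible, is a linear change of the parameter $w$. It changes $G$ by a bounded factor, so it changes neither $\Lambda$ nor $\cR(y)$.

Fix $r_*\in\cR(y)$ and let $\psi(v)=\sum_\alpha r_{*\alpha}(v\cdot x_\alpha)_+^2$. Let $(a,w)$ maximize $a\psi(U^\top w)$ on the sphere, and put $v=U^\top w/|U^\top w|$. The maximum is positive, so $\psi(v)\ne0$ and $\nabla\psi(v)\ne0$. The Lagrange condition implies that $U^\top U\nabla\psi(v)$ is parallel to $v$.

Smoothness can fail only if $v\cdot x_\alpha=0$ for some $\alpha$. Such unit vectors form a set of dimension $d-2$. For each of them, the parallelism imposes $d-1$ independent linear conditions on the symmetric matrix $U^\top U$. The bad symmetric matrices therefore lie in a semialgebraic set of positive codimension. Since $U\mapsto U^\top U$ is a submersion on invertible matrices, almost every $U$ is good.

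The set of good triples $(X,y,U)$ is semialgebraic, hence measurable. By Fubini's theorem, some invertible $U$ is good for almost every $(X,y)$. The map $X\mapsto UX$ preserves null sets, and the claim follows.\done

\subsection{Quiet Neurons and Escaping Neurons}
Write $A(t)=\int_0^t|r|\,dt'$ and $b_i=1+|\theta_i^0|$.

\head{Lemma 8 (Quiet neurons).} For each $M\ge1$ there is $c_M>0$ such that the following holds on $\Omega_n$ when $J$ is large in terms of $M$. The set $S=\{i:|\theta_i^0|>c_M\sqrt J\}$ satisfies
\begin{equation}\label{tail}
\frac1n\sum_{i\in S}b_i^{k+1}\le Ce^{-c_M^2J/8}\le T^2 .
\end{equation}
As long as $A(t)\le MT$,
\begin{equation}\label{quiet}
|\theta_i(t)-\theta_i^0|\le C_1MTb_i^k\quad(i\notin S),\qquad\Big|\frac\kappa n\sum_{i\notin S}\Phi(\theta_i(t))\Big|\le C_1M\kappa T,
\end{equation}
where $C_1$ does not depend on $M$.

\medskip\noindent\textbf{Proof.} While $|\theta_i-\theta_i^0|\le b_i$, the bound \eqref{growth} gives
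\begin{equation}\label{disp}
|\theta_i(t)-\theta_i^0|\le2^kC_0A(t)\,b_i^k .
\end{equation}
Put $2c_M=(2^{k+1}C_0M)^{-1/(k-1)}$. For $i\notin S$ and large $J$ we have $b_i\le2c_M\sqrt J$. The right side of \eqref{disp} is then at most $b_i/2$, so \eqref{disp} persists as long as $A(t)\le MT$.

The bound \eqref{tail} follows from (I2). By (I1) and \eqref{tail}, the neurons outside $S$ have initial output $O(\kappa T)$. The vector $\Phi(\theta_i)$ changes by at most $CMTb_i^{2k}$ for each of them, and the average of $b_i^{2k}$ is bounded by (I2).\done

Proposition 5 will show that, on a plateau, the residual is near a point of $\cR$ for \emph{most} times. It does not exclude brief excursions, and these could turn back any particular escaping neuron. The next proof selects a blow-up time that the excursions cannot spoil and counts the neurons that nearly blow up at that time. It uses similarity variables, as in \cite{GigaKohn}, and Wa\.zewski's topological shooting method \cite{Wazewski}.

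\head{Proposition 9 (No long plateau).} Let $y$ be regular. There are $\eta>0$ and $M_0\ge1$ with the following property. Let $M_1\ge M_0$, and let $J$ be large in terms of $M_1$. On $\Omega_n$, for every $\kappa\ge1$ with $|r(0)|\le|y|+1$,
\[
\frac1t\int_0^t|r-r_*|\,dt'\ge\eta\qquad\text{for all }r_*\in\cR\text{ and }M_0T\le t\le M_1T .
\]

\noindent\textbf{Proof.} Since $\cR$ is finite, we may fix $r_*$. Put $V=r_*\cdot\Phi_\infty$. Let $V_*$ be its maximum on the unit sphere and $Z$ the set of maximizers. The function $V$ is nonzero and odd in $a$, so $V_*>0$. Suppose that the inequality fails at $t$.

\step{Step 1: a good time.}
By the weak-type maximal inequality of Hardy and Littlewood, there is $t_*\in[t/2,t]$ such that
\begin{equation}\label{maximal}
\int_{t_*-\tau}^{t_*}|r-r_*|\,dt'\le6\eta\tau\qquad\text{for all }0<\tau\le t_* .
\end{equation}
Put $\rho=((k^2-1)V_*t_*)^{-1/(k-1)}$. We choose $M_0$ so large that $t_*\ge M_0T/2$ implies $\rho^2\le J/8$. Since $t_*\le M_1T$, taking $J$ large makes $t_*\le1$ and makes $\rho$ as large as we wish.

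\step{Step 2: similarity variables.}
Regard $r$ as a given function of time, and consider \eqref{flow} from an arbitrary initial point. Write time as $t_*(1-e^{-(k-1)s})$, $s\ge0$, and put $\theta=\rho e^su$. Then
\[
\frac{du}{ds}=-u+\frac{(\rho e^s)^{-k}\,\Phi'(\rho e^su)^\top r}{(k+1)V_*}=\nabla W(u)+E(s,u),\qquad W(u)=\frac{V(u)}{(k+1)V_*}-\frac{|u|^2}2 .
\]
Let $\|E(s)\|$ be the sum of the supremum and the Lipschitz constant of $E(s,\cdot)$ on $|u|\le2$. Definition 2 gives $\|E(s)\|\le C(|r-r_*|+1/\rho)$. By \eqref{maximal},
\[
\int_s^{s+1}\|E(s')\|\,ds'\le\zeta:=C(\eta+1/\rho)\qquad\text{for every }s\ge0 .
\]
We can make $\zeta$ smaller than any given constant by choosing $\eta$ small and then $J$ large. In particular we take $\zeta\le1/2$.

\step{Step 3: trapped trajectories.}
Each $z\in Z$ is a critical point of $W$. By Euler's identity, $z$ is an eigenvector of $\nabla^2W(z)$ with eigenvalue $k-1$. By maximality, $\nabla^2W(z)\preceq0$ on $z^\perp$. Hence there is $\beta\in(0,1/10)$ such that
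\begin{equation}\label{hess}
\nabla^2W\preceq(k-\tfrac12)I\qquad\text{within distance }3\beta\text{ of }Z .
\end{equation}

Put $\omega=u/|u|$ and let $\nabla_\omega$ be the spherical gradient. The unperturbed equation $u'=\nabla W(u)$ gives
\[
|u|'=|u|\Big(|u|^{k-1}\frac{V(\omega)}{V_*}-1\Big),\qquad V(\omega)'=\frac{|u|^{k-1}|\nabla_\omega V|^2}{(k+1)V_*} .
\]
Choose a small $b>0$ and then a regular value $v<V_*$ of $V$ on the sphere with $v(1+b)^{k-1}>V_*$. Define
\[
Q=\{u:\ 1-b\le|u|\le1+b,\ V(\omega)\ge v\}.
\]
As $b\to0$ this set shrinks to $Z$. We may therefore assume that unperturbed trajectories from $Q$ stay within $\beta/2$ of $Z$ for one unit of time.

The unperturbed time-one map sends $Q$ into $\{V(\omega)>v\}$. It sends the outer face $|u|=1+b$ into $\{|u|>1+b\}$, and the inner face into $\{|u|<1-b\}$. By compactness and Gr\"onwall's inequality, for small $\zeta$ the same three statements hold for each perturbed map from time $j$ to time $j+1$. The perturbed trajectories also stay within $\beta$ of $Z$ during that step.

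It follows that every path in $Q$ joining the two faces has a subpath that is mapped to a path of the same kind. Iterating gives nested compact intervals. Thus every radial segment of $Q$ contains a point whose trajectory lies in $Q$ at all integer times. Let $H$ be the set of these points. Their trajectories stay within $\beta$ of $Z$ for all $s\ge0$.

\step{Step 4: the energy of the nearby neurons.}
Put $\nu=\frac12\beta e^{-kJ}$. Let $u(0)$ be within $\nu$ of a point of $H$, and let $\Delta(s)$ be the difference of the two trajectories. While $|\Delta|\le\beta$, \eqref{hess} gives $|\Delta|'\le(k-\frac12+\|E\|)|\Delta|$. Hence
\[
|\Delta(s)|\le\nu e^{ks+1/2}<\beta\qquad(0\le s\le J),
\]
so $0.8\le|u(s)|\le1.2$ on $[0,J]$. Between $s=J-1$ and $s=J$, the corresponding $\theta$ travels a distance at least $c\rho e^J$ in a time at most $t_*e^{-(k-1)(J-1)}$. By the Cauchy--Schwarz inequality,
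\[
\int|\dot\theta|^2\,dt\ge c\,e^{(k+1)J}.
\]

It remains to count the neurons that start in this way. Since $H$ meets every radial segment of $Q$, polar coordinates show that its $\nu/2$-neighborhood has volume at least $c\nu$. Because $J\le J_n$, we have $\nu\ge\frac12\beta n^{-1/(8D)}$, which is much larger than the side of the grid in (I3). The cubes that meet the $\rho\nu/2$-neighborhood of $\rho H$ therefore lie in its $\rho\nu$-neighborhood. They also lie in the ball of radius $2\rho\le\sqrt{\log n}$.

Statement (I3) holds for all cubes at once, so it applies although $H$ depends on the sample. These cubes contain at least $cn\nu e^{-2\rho^2}\ge cne^{-kJ-J/4}$ of the points $\theta_i^0$. Summing their energies gives
\[
\int_0^\infty P\,dt\ge c\,\kappa\,e^{3J/4}.
\]
For large $J$ this contradicts \eqref{energy}.\done

\subsection{The Condensation Theorem}

\head{Proposition 10.} Let $y$ be regular. There are $c,C,J_0$ such that for $J_0\le J\le J_n$, on $\Omega_n$ and for all $\kappa\ge1$,
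\[
|r(t)|\le C|r(0)|e^{-ct/T},\qquad A(\infty)\le CT,\qquad\int_0^\infty\sqrt P\,dt\le C\sqrt{\kappa T}.
\]

\noindent\textbf{Proof.} Steps 1--3 treat $\kappa T\le\gamma$, for a small constant $\gamma\le1$. Step 4 treats $\kappa T>\gamma$. By (I1), $|r(0)|\le|y|+\kappa T$ for large $J$.

Put $B=|y|+1$ and $r_0=\frac12\min_{\cR}|r_*|$. Let $g>0$ be a lower bound for the gaps between the norms of different points of $\cR$. Take $\eta,M_0$ from Proposition 9, put $\eta_1=\min(\eta/3,g/4,r_0)$, and take $\delta$ from Proposition 5 for $\eta_1$ and $B$. We choose further constants in the order $q,m,M,\gamma,J_0$.

\step{Step 1: a gradient inequality.}
Let $S$ be the set of Lemma 8 for $M$, and let $\gamma\le\delta/(C_1M)$. We work on the time interval where $A(t)\le MT$. Put
\[
\ell(t)=\sqrt T+\int_0^t\sqrt P\,dt' .
\]
By \eqref{tail}, $\frac\kappa n\sum_S|\theta_i^0|^2\le\kappa T^2\le T$. Minkowski's inequality then gives $\frac\kappa n\sum_S|\theta_i(t)|^2\le\ell(t)^2$. By \eqref{energy}, $\ell(t)^2\le(2+B^2)t$ for $t\ge T$.

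Consider the family $(\kappa/n,\theta_i(t))_{i\in S}$. By \eqref{quiet}, its output satisfies $|y-r-F|\le\delta$. By Cauchy--Schwarz, $G(r)\le\ell\sqrt P$. Proposition 5 therefore gives
\begin{equation}\label{key}
\dist(r,\cR)\ge\eta_1\qquad\Longrightarrow\qquad\ell\sqrt P\ge\delta|r| .
\end{equation}

\step{Step 2: passing all plateaus.}
Put $T_j=M_0q^jT$ with $q>1$. Our choice of $M$ will satisfy $BT_m<MT$, so \eqref{key} holds on $[0,T_m]$. We claim that $|r(T_m)|\le r_0$.

Suppose not. On one of the windows $[T_{j-1},T_j]$, $1\le j\le m$, the quantity $|r|^2$ decreases by at most $B^2/m$. At times in this window with $\dist(r,\cR)\ge\eta_1$, inequality \eqref{key} gives
\[
P\ge\frac{\delta^2r_0^2}{(2+B^2)T_j}.
\]
These times therefore have measure at most $CT_j/m$.

At the other times of the window, $r$ is within $\eta_1$ of a point of $\cR$. For large $m$, the norm $|r|$ varies by less than $g/2$ on the window, so this point is always the same $r_*$. Consequently
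\[
\frac1{T_j}\int_0^{T_j}|r-r_*|\,dt\le\eta_1+C\Big(\frac1q+\frac1m\Big),
\]
with $C$ independent of $q,m,M,\gamma$. Choose $q$ and $m$ so that the right side is less than $\eta$. This contradicts Proposition 9 with $M_1=M_0q^m$, and proves the claim.

\step{Step 3: the final descent.}
For $t\ge T_m$ we have $|r|\le r_0$, so $\dist(r,\cR)\ge r_0\ge\eta_1$. By \eqref{key},
\[
\frac{d}{dt}|r|=-\frac P{|r|}\le-\delta\frac{\sqrt P}\ell=-\delta\frac d{dt}\log\ell .
\]
Thus $\ell(t)\le e^{r_0/\delta}\ell(T_m)\le C_2\sqrt T$, where $C_2$ does not depend on $M$ or $\gamma$. Inserting this in \eqref{key} gives
\[
|r(t)|\le|r(T_m)|\exp\Big(-\frac{\delta^2(t-T_m)}{C_2^2T}\Big),\qquad A(t)\le\Big(BM_0q^m+\frac{r_0C_2^2}{\delta^2}\Big)T .
\]
Define $M$ to be twice the last bracket, and then fix $\gamma$. The function $A$ never reaches $MT$, so these estimates hold for all time. They imply the three assertions.

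\step{Step 4: large scales.}
For $\kappa T>\gamma$ we use the usual argument for lazy training \cite{COB}. Choose $N$ disjoint balls in $\R^D$ such that, for any choice of one point $(a,w)$ from each, the vectors $\Psi(w)$ form a matrix with least singular value at least $c$. By (I3), the concentric balls of half the radius each contain at least $cn$ initial points. By \eqref{disp}, there is $c_0>0$ such that these neurons stay in the full balls while $A(t)\le c_0$. Hence
\begin{equation}\label{lazy}
A(t)\le c_0\qquad\Longrightarrow\qquad\Theta\succeq\frac\kappa n\sum_i\Psi(w_i)\Psi(w_i)^\top\succeq c\kappa I .
\end{equation}

On this time interval $|r(t)|\le|r(0)|e^{-c\kappa t}$. Since $|r(0)|\le C\kappa T$, we get $A(t)\le CT$, which is less than $c_0$ for large $J$. So \eqref{lazy} applies for all time, and the rate $c\kappa$ is at least $c\gamma/T$. Finally, $\frac d{dt}|r|\le-\sqrt{c\kappa P}$ gives $\int\sqrt P\,dt\le C\sqrt\kappa\,T$.\done

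\head{Theorem 11 (Condensation).} Let $\Phi$ be a unit of degree $k$, let $y$ be regular, and put $t_n=(\log n)^{-(k-1)/2}$. There are $c,C>0$ and thresholds $\rho_n\ge c\sqrt{\log n}$ such that the following holds with probability tending to one, simultaneously for all $\kappa\ge1$ and $t\ge0$. Let $S=\{i:|\theta_i^0|>\rho_n\}$.
\begin{enumerate}
\item[(i)] The parameters converge to a point of zero loss, and $|r(t)|\le C|r(0)|e^{-ct/t_n}$.
\item[(ii)] The set $S$ has at most $n^{1-c}$ elements, and
\[
|\theta_i(t)-\theta_i^0|\le Ct_n(1+|\theta_i^0|)^k\quad(i\notin S),\qquad\frac1n\sum_{i=1}^n|\theta_i(t)-\theta_i^0|^2\le Ct_n .
\]
\item[(iii)] The neurons outside $S$ together contribute at most $C\kappa t_n$ to $f(t)$. Thus, if $\kappa t_n\to0$, the trained neurons of $S$ alone produce $y+o(1)$.
\item[(iv)] For $\kappa=1$ the time scale in (i) is exact: $|f(t)|\le Ct_n$ for $t\le ct_n$.
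\end{enumerate}

\noindent\textbf{Proof.} Apply Proposition 10 with $J=J_n$. In the norm $(\frac1n\sum_i|\theta_i|^2)^{1/2}$, the trajectory has length $\kappa^{-1/2}\int\sqrt P\,dt\le C\sqrt T$. This gives (i) and the last bound of (ii). Since $A(\infty)\le CT$, Lemma 8 applies for all time with a fixed $M$. It gives the rest of (ii) and (iii).

For (iv), (I2) implies $b_i\le C\sqrt{\log n}$ for every $i$. If $t\le ct_n$ with $c$ small, then \eqref{disp} holds for every neuron. The claim follows from (I1) and (I2) as in Lemma 8.\done

For the networks of Definition 1, the bound in (iii) also holds at any fixed test input. Indeed, the output estimate of Lemma 8 uses only the displacement bound, (I1), (I2) and \eqref{growth}, and these remain valid when an input is added.

\head{Corollary 12 (No mean-field limit).} Let $\kappa=1$ and let $y$ be regular. The empirical distribution of the neurons converges in probability to $\mathcal N(0,I_D)$ in the Wasserstein distance $W_2$, uniformly in time. This distribution has output zero. Nevertheless, $f(t)\to y\ne0$ in probability for every $t>0$.

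\medskip\noindent\textbf{Proof.} The initial empirical distribution converges in $W_2$ by the law of large numbers, and (ii) extends this to all times. The last statement is (i).\done

This is consistent with the limit of \cite{YangHu} for a fixed number of steps. It shows that the infinite-width limit cannot be used to describe gradient flow for these activations.

\subsection{The Size of the Condensate}
The largest initial norm is asymptotic to $R=\sqrt{2\log n}$. For linearly independent inputs we now show that only neurons at this edge of the sample take part.

Let $\Phi$ be the RePU unit, let $\kappa=1$, and write $z_\alpha=(w\cdot x_\alpha)_+$. Since $\nabla\Phi_\alpha=(z_\alpha^p,\,pa z_\alpha^{p-1}x_\alpha)$, we have $|\Phi_\alpha|\le C|\nabla\Phi_\alpha|^{(p+1)/p}$. For any set $S'$ of neurons, H\"older's inequality gives
\begin{equation}\label{holder}
\Big|\frac1n\sum_{i\in S'}\Phi_\alpha(\theta_i)\Big|\le C\Big(\frac{|S'|}n\Big)^{\frac{p-1}{2p}}\,\Theta_{\alpha\alpha}^{\frac{p+1}{2p}} .
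\end{equation}

\head{Theorem 13.} Consider RePU with $\kappa=1$, linearly independent inputs and regular $y$. Fix $\varepsilon\in(0,1)$ and put $S_\varepsilon=\{i:|\theta_i^0|>(1-\varepsilon)R\}$. There is $C_\varepsilon$ such that, with probability tending to one,
\[
|S_\varepsilon|\le n^{2\varepsilon},\qquad\sup_t\max_{i\notin S_\varepsilon}|\theta_i(t)|\le C_\varepsilon R,\qquad\sup_t\Big|\frac1n\sum_{i\notin S_\varepsilon}\Phi(\theta_i(t))\Big|\le C_\varepsilon t_n .
\]

\noindent\textbf{Proof.} The expected size of $S_\varepsilon$ is $n^{2\varepsilon-\varepsilon^2+o(1)}$, which gives the first bound. The third follows from the second and Theorem 11, because $S\,\triangle\,S_\varepsilon$ has at most $n^{1-c_\varepsilon}$ elements for some $c_\varepsilon>0$, and each of them stays of size $O(R)$.

We prove the second bound. With probability tending to one, every point of the ball of radius $(1-\varepsilon/2)R$ is within distance $1$ of some $\theta_i^0$. To see this, cover it by $O(R^D)$ balls of radius $1/2$, each with expected count at least $n^{\varepsilon/2}$. We work on this event and on $\Omega_n$.

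If no $C_\varepsilon$ exists, there is a sequence of widths tending to infinity, initializations in these events, and neurons $i_n\notin S_\varepsilon$ with $\sup_t|\theta_{i_n}(t)|/R\to\infty$. Rescale by $u=\theta/R$ and $s=R^{p-1}t$. By homogeneity, $du/ds=\Phi'(u)^\top r$.

\step{Step 1: the residual tends to a step function.}
Put $H_\alpha=\frac1n\sum_ia_i^2z_{i\alpha}^{2p-2}$. Linear independence gives
\[
P\ge\frac1n\sum_i|\dot w_i|^2\ge c\sum_\alpha r_\alpha^2H_\alpha .
\]
The quantity $|w_i|^2-pa_i^2$ is conserved, so $z_{i\alpha}^2\le C(a_i^2+|\theta_i^0|^2)$. Hence $z_{i\alpha}^{2p}\le C(a_i^2z_{i\alpha}^{2p-2}+|\theta_i^0|^{2p})$, and (I2) gives $\Theta_{\alpha\alpha}\le C(H_\alpha+1)$. Since $|\dot r_\alpha|\le\sqrt{\Theta_{\alpha\alpha}P}$,
\begin{equation}\label{bv}
\Big|\frac d{dt}r_\alpha^2\Big|\le C(P+\sqrt P),
\end{equation}
where $\int_0^\infty\sqrt P\,dt\to0$ by Proposition 10.

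Suppose that $r_\alpha$ is at least a fixed distance from both $0$ and $y_\alpha$. By Theorem 11(iii) and \eqref{holder}, $\Theta_{\alpha\alpha}$ is then at least a positive power of $n$. So are $H_\alpha$ and $P$. By \eqref{energy}, $\dist(r_\alpha,\{0,y_\alpha\})\to0$ in measure in the variable $s$.

By \eqref{bv} and Helly's theorem, along a subsequence each $r_\alpha^2$ converges pointwise to a function of bounded variation. This function takes values in $\{0,y_\alpha^2\}$ almost everywhere. Finitely many times therefore cut $(0,\infty)$ into open intervals on each of which all these limits are almost everywhere constant.

On a compact subinterval, the decrease of the monotone function $|r|^2$ tends to zero. By \eqref{bv}, so does the oscillation of each $r_\alpha^2$. Since $r_\alpha$ is continuous, it converges there uniformly to $0$ or to $y_\alpha$. Call the limiting step function $r_\infty$. By Theorem 11(i), $r_\infty$ vanishes on the last interval, and $r\to r_\infty$ in $L^1(ds)$.

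\step{Step 2: no interior point can blow up.}
Along a further subsequence, $\theta_{i_n}^0/R\to u_0$ with $|u_0|\le1-\varepsilon$. Let $u$ solve $u'=\Phi'(u)^\top r_\infty$ from $u_0$. If $u$ existed for all time, it would be eventually constant. Gr\"onwall's inequality would then bound $\theta_{i_n}/R$ uniformly in time. So $u$ blows up at a finite time $s_*$.

On some interval $(s_0,s_*)$ without cut points, $r_\infty$ equals a constant $r_*$. Put $V=r_*\cdot\Phi$. Since $(|u|^2)'=2(p+1)V(u)$, we have $V(u(s_1))>0$ for some $s_1\in(s_0,s_*)$.

For small $\tau>0$, let $\tilde u$ be the solution with $\tilde u(s_1)=(1+\tau)u(s_1)$. It extends back to time $0$ with $|\tilde u(0)|<1-\varepsilon/2$. By homogeneity it blows up at a time $s_2<s_*$. On $[s_1,s_2)$ the value $V(\tilde u/|\tilde u|)$ is nondecreasing, so it exceeds a fixed regular value $v>0$ of $V$ on the sphere. By the covering property, there are actual neurons whose rescaled trajectories converge to $\tilde u$ on compact subsets of $[0,s_2)$.

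Put $s_3=(s_2+s_*)/2$. On $[s_1,s_3]$ the residual converges uniformly to $r_*$. For large $n$, the cone $\{V(u/|u|)\ge v\}$ is therefore forward invariant on this interval, because $\nabla_\omega V\ne0$ on its boundary. Inside the cone, $|u|'\ge v|u|^p$. A solution in the cone thus survives for a time at most $|u|^{1-p}/((p-1)v)$.

Just before $s_2$, this time is less than $s_3-s_2$ for the neurons found above. They blow up before $s_3$, which contradicts global existence at finite width.\done

Since $\varepsilon$ is arbitrary, $n^{o(1)}$ neurons carry the fit. By \eqref{holder}, the tangent kernel of the trained network then has norm at least $n^{(p-1)/(p+1)-o(1)}$, although it was of order one at initialization.

\section{Capped Rectified Power Unit}
Condensation comes from the growth of a neuron at infinity in parameter space, which is why MRePU does not remove it. We now change that growth and keep everything else. Reparametrizing to degree two is a known device \cite{ChizatBach,WWLMG}. Here we apply it only beyond a fixed radius, so that the escape mechanism of Proposition 9 remains available.

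\head{Definition 14 (Capped RePU).} Let $\Phi$ be the RePU unit and let $K>0$. The capped unit is
\[
\Phi_K(\theta)=\chi(|\theta|/K)\,\Phi(\theta),\qquad
\chi(s)=\begin{cases}1,&s\le1,\\ s^{-(p+1)}\big(1+\frac{p+1}2(s^2-1)\big),&s>1.\end{cases}
\]
Along each ray, $\Phi_K$ runs through the same nonnegative multiples of one RePU neuron as $\Phi$ does. Capped and uncapped networks of equal width therefore represent the same functions.

\head{Theorem 15.} Let $y$ be regular for RePU and let $\kappa=1$. There is $K_0$ such that, for each $K\ge K_0$, the following holds for the capped network with probability tending to one. The constants $c,C,h_0>0$ depend on $K$ but not on $n$.
\begin{enumerate}
\item[(i)] Gradient flow satisfies $|r(t)|\le Ce^{-ct}$ and $\|\Theta(t)\|\le C$ for all $t$.
\item[(ii)] At least $cn$ neurons end at distance at least $c$ from their initial values. Every set of $o(n)$ neurons contributes $o(1)$ to the output.
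\item[(iii)] Gradient descent $\theta_i\leftarrow\theta_i+h\,\Phi_K'(\theta_i)^\top r$ with $0<h\le h_0$ has residual at most $Ce^{-chj}$ after $j$ steps.
\end{enumerate}

\noindent\textbf{Proof.}
\step{Step 1: Proposition 10 survives the cap.}
Write $\xi\cdot\Phi_K(\rho\omega)=g(\rho)\,\xi\cdot\Phi(\omega)$ for $|\omega|=1$. The definition of $\chi$ gives $\chi\le1$ and $2\le\rho g'/g\le p+1$. Comparing radial and spherical components yields
\[
\tfrac2{p+1}\,\chi\,|\Phi'(\theta)^\top\xi|\le|\Phi_K'(\theta)^\top\xi|\le\chi\,|\Phi'(\theta)^\top\xi| .
\]
So \eqref{growth} holds uniformly in $K$. Absorbing $\chi$ into the weights $\lambda_j$ shows that \eqref{sard} also holds uniformly in $K$, with the same $\cR$ and with $2\delta/(p+1)$ in place of $\delta$. Lemma 4 holds because $\Phi_K$ is odd in $a$.

In Proposition 9, construct $H$ with the uncapped vector field and the actual residual. The neurons counted there are followed only inside the ball of radius $2\rho e^J\le e^{2J}$, where the two fields agree if $K\ge e^{2J}$. Step 4 of Proposition 10 uses only a fixed ball. Hence Proposition 10 holds for $\Phi_K$ whenever $K\ge e^{2J}$, with constants independent of $K$. Fix $J\ge J_0$ so large that $A(\infty)\le c_0$, and put $K_0=e^{2J}$.

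\step{Step 2: items (i) and (ii).}
The map $\Phi_K'$ is globally Lipschitz and vanishes at $0$. Thus $|\dot\theta_i|\le C|r||\theta_i|$, and $|\theta_i(t)|\le C|\theta_i^0|$ for all $i$ and $t$. With (I2) and Step 1, this gives (i). By Cauchy--Schwarz, a set $S'$ contributes at most $C(|S'|/n)^{1/2}$ to the output.

Use the norm $\|\theta\|^2=\frac1n\sum_i|\theta_i|^2$. On bounded sets, $f$, its derivative, $\Theta$ and the vector field \eqref{flow} are bounded and Lipschitz, uniformly in $n$. The output changes by $|y|+o(1)$, so $\|\theta(\infty)-\theta^0\|\ge c$. The displacements have a bounded fourth empirical moment. The Paley--Zygmund inequality now completes (ii).

\step{Step 3: item (iii).}
By \eqref{lazy} and the Lipschitz bound, $\Theta\succeq cI$ on a ball of fixed radius around $\theta(\infty)$. The flow approaches $\theta(\infty)$ exponentially fast. Up to a fixed time, gradient descent stays within $O(h)$ of the flow. For small $h$ it therefore reaches any prescribed neighborhood of $\theta(\infty)$ within $O(1/h)$ steps.

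Inside the ball, one step replaces $r$ by $(I-h\Theta)r+O(h^2|r|^2)$. It contracts $|r|$ by a factor $1-ch$ and moves $\theta$ by at most $Ch|r|$. The total remaining displacement is thus at most $C|r|$. If the prescribed neighborhood is small enough, the iterates never leave the ball.\done

\section{Conclusion}
Superlinear growth affects RePU-type networks during training even when there is only one hidden layer and no difficulty with signal propagation. Gradient flow fits almost every training set at every scale $\kappa\ge1$, yet typical neurons stay where they started. At the mean-field scale the fit is made in vanishing time by the extreme neurons of the Gaussian sample. Modifying the activation near the origin does not change this behavior, and capping the growth at infinity does.

The results have limits. They concern a fixed generic training set and a common learning rate for all coordinates of a unit. The constants are not explicit, and the rates are logarithmic in the width, so we make no quantitative prediction at practical widths. Theorem 11 covers wide sums of deep units, but not networks with several wide fully connected layers. We do not know whether the condensate has size $n^{o(1)}$ for linearly dependent inputs.

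\begin{thebibliography}{99}
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{ChizatBach} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{COB} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{EYu} W. E and B. Yu. The Deep Ritz method. \emph{Commun. Math. Stat.}, 6:1--12, 2018.
\bibitem{GigaKohn} Y. Giga and R. V. Kohn. Asymptotically self-similar blow-up of semilinear heat equations. \emph{Comm. Pure Appl. Math.}, 38:297--319, 1985.
\bibitem{GWB} M. Glasgow, D. Wu and J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110, 2025.
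\bibitem{Jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{KimKang} T. Kim and M. Kang. Why rectified power unit networks fail and how to improve it: an effective field theory perspective. arXiv:2408.02697, 2024.
\bibitem{KumarHaupt} A. Kumar and J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. \emph{JMLR}, 26(269):1--83, 2025.
\bibitem{Kunin} D. Kunin, G. L. Marchetti, F. Chen, D. Karkada, J. B. Simon, M. R. DeWeese, S. Ganguli and N. Miolane. Alternating gradient flows: a theory of feature learning in two-layer neural networks. \emph{NeurIPS}, 2025.
\bibitem{KOS} K. Kurdyka, P. Orro and S. Simon. Semialgebraic Sard theorem for generalized critical values. \emph{J. Differential Geom.}, 56:67--92, 2000.
\bibitem{LiTangYu} B. Li, S. Tang and H. Yu. PowerNet: efficient representations of polynomials and smooth functions by deep neural networks with rectified power units. \emph{J. Math. Study}, 53:159--191, 2020.
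\bibitem{MMN} S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 115:E7665--E7671, 2018.
\bibitem{PPP} R. Petit, C. Poon and G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
\bibitem{RYH} D. A. Roberts, S. Yaida and B. Hanin. \emph{The Principles of Deep Learning Theory}. Cambridge University Press, 2022.
\bibitem{So} D. R. So, W. Ma\'nke, H. Liu, Z. Dai, N. Shazeer and Q. V. Le. Primer: searching for efficient transformers for language modeling. \emph{NeurIPS}, 2021.
\bibitem{WWLMG} X. Wang, C. Wu, J. D. Lee, T. Ma and R. Ge. Beyond lazy training for over-parameterized tensor decomposition. \emph{NeurIPS}, 2020.
\bibitem{Wazewski} T. Wa\.zewski. Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires. \emph{Ann. Soc. Polon. Math.}, 20:279--313, 1947.
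\bibitem{Xodarev} A. Xodarev. Feature learning in wide neural networks under $\mu$P: identifiability and sparse-dictionary decomposition of the mean-field limit. arXiv:2605.24710, 2026.
\bibitem{YangHu} G. Yang and E. J. Hu. Tensor Programs IV: feature learning in infinite-width neural networks. \emph{ICML}, 2021.
\end{thebibliography}

\end{document}
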